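# Real-Time Bidding with Arbitrary Value Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An advertiser with budget $B$ takes part in $T$ second-price auctions. It sees side information before each bid, and sees the price and the value only when it wins. Flajolet and Jaillet obtained regret $\tilde O(d\sqrt T)$ when the expected value is linear in $d$ features and prices have a bounded conditional density. We determine the optimal exponent of $T$ for every class of value models with range in $[1/4,3/4]$. If the fat-shattering dimension of the class at scale $\delta$ grows like $\delta^{-q}$, the exponent is
$$\max\Big\{\frac12,\ \frac{q+1}{q+3}\Big\}.$$
The upper bound holds for every budget and needs no restriction on the range. It rests on a forecaster whose number of errors of each size is controlled by the complexity of the class at that size alone. For $s$-sparse linear models in high dimension, the optimal regret is $\tilde\Theta(\sqrt{sT})$, even with an unknown link function. For norm-bounded linear models of unrestricted dimension it is $\tilde\Theta(T^{3/5})$. In the presence of a reserve price, we attain this last rate in time $O(d\log T)$ per auction.

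## 1 Introduction

A bidder on an ad exchange must buy its own training data. It predicts the worth of an impression from a description of the user and the page, but it can check the prediction only by winning the auction. An overestimate therefore corrects itself, while an underestimate may go unnoticed for a whole campaign. The remedy is to overbid, and the money for doing so comes out of the budget that the predictions are meant to allocate.

Flajolet and Jaillet [11] analyzed this trade-off for low-dimensional linear predictions. They asked which regret bounds are achievable and how to handle high-dimensional side information. We study both questions for an arbitrary class of predictors.

### 1.1 Problem statement and contributions

We keep the protocol of [11]. The triples $(x_t,v_t,p_t)\in\mathcal X\times[0,1]\times(0,1]$ are independent copies of a triple $(X,V,P)$ with unknown law $\nu$. In round $t$ the advertiser sees the context $x_t$ and submits a bid $b_t\in[0,1]$. Let $a_t=\mathbb 1\{b_t\ge p_t\}$. If $a_t=1$, the advertiser pays $p_t$, receives $v_t$, and observes both. Otherwise it observes neither.

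Let $\tau^*$ be the first round in which total payments exceed $B$, or $T+1$ if there is none. The regret is
$$R_{B,T}=\mathrm{OPT}-\mathbb E\Big[\sum_{t<\tau^*}a_tv_t\Big],$$
where $\mathrm{OPT}$ is the best expected reward of a non-anticipating strategy that knows $\nu$.

Write $m(X,P)=\mathbb E[V\mid X,P]$ and $m_t=m(x_t,p_t)$. The advertiser is given a nonempty class $\mathcal F$ of functions from $\mathcal X$ to $[0,1]$.

**Assumption 1.** *There is $f_*\in\mathcal F$ with $|m(X,P)-f_*(X)|\le\zeta$ almost surely.*

Unless $\zeta$ is mentioned, we take $\zeta=0$. This covers the model of [11], where $f_*$ is linear and $V$ is independent of $P$ given $X$. To avoid measurability questions we take $\mathcal F$ countable. For a class that is separable in the supremum norm, as in all our examples, one uses a countable dense subset and an arbitrarily small $\zeta$.

Prices may depend on contexts in any way. They enter our general bound only through the frequency of near ties,
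$$M(\delta)=\sup_{\lambda>0}\ \mathbb P\big[\,|m(X,P)-\lambda P|\le\delta\,\big].$$
For $\alpha\in[0,1]$ and $C\ge1$, let $\mathcal P(\alpha,C)$ be the set of laws that satisfy Assumption 1 with $\zeta=0$ and have $M(\delta)\le C\delta^\alpha$ for all $\delta>0$. The case $\alpha=0$ places no restriction on prices. The conditions of [11] give $\alpha=1$.

**Lemma 1.** *If the conditional density of $P$ given $X$ is at most $\bar L$, then $M(\delta)\le4\bar L\,\mathbb E[1/f_*(X)]\,\delta$.*

The class $\mathcal F$ *$\delta$-shatters* points $x^1,\dots,x^n$ if there are levels $c_1,\dots,c_n$ such that, for each $\sigma\in\{\pm1\}^n$, some $f\in\mathcal F$ has $\sigma_i(f(x^i)-c_i)\ge\delta$ for all $i$. Let $\mathrm{fat}(\delta)$ be the largest such $n$, and set
$$q=\limsup_{\delta\to0}\frac{\ln(1+\mathrm{fat}(\delta))}{\ln(1/\delta)}\in[0,\infty].$$

**Contributions** Our main result identifies the optimal regret exponent for each individual class.

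**Theorem 1.** *Let $\alpha\in[0,1]$ and*
$$\kappa=\max\Big\{\frac12,\ \frac{q+1}{q+2+\alpha}\Big\},$$
*with $\kappa=1$ if $q=\infty$.*

*(a) One algorithm, given only $\mathcal F$, $B$ and $T$, has regret at most $T^{\kappa+o(1)}$ for each fixed $\alpha$ and $C$, uniformly over $B>0$ and $\nu\in\mathcal P(\alpha,C)$.*

*(b) Suppose that $\mathcal F$ has range in $[1/4,3/4]$. For infinitely many $T$, every algorithm has regret at least $T^{\kappa-o(1)}$ on some $\nu\in\mathcal P(\alpha,C_0)$. Here $B=T/16$ and $C_0$ is an absolute constant.*

*(c) If $1+\mathrm{fat}(\delta)=\tilde\Theta(\delta^{-q})$, the bounds in (a) and (b) become $\tilde O(T^\kappa)$ and $\tilde\Omega(T^\kappa)$, and they hold for all large $T$.*

For $\alpha=1$, the instances in (b) meet all the conditions that [11] places on prices and budgets. Under those conditions, regret $T^{1/2+o(1)}$ is therefore possible exactly when $q\le1$. The following table lists some consequences for $\alpha=1$. The classes are defined in Appendix M.

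| Value model | Optimal regret |
|---|---|
| $s$-sparse linear, with $d\ge1+\sqrt{sT}$ and $T/s$ large | $\tilde\Theta(\sqrt{sT})$ |
| The same, followed by an unknown Lipschitz link | $\tilde\Theta(\sqrt{sT})$ |
| Linear with bounded Euclidean norms, unrestricted dimension | $\tilde\Theta(T^{3/5})$ |
| $\beta$-Hölder on $[0,1]^d$ | $\tilde\Theta\big(\sqrt T+T^{(d+\beta)/(d+3\beta)}\big)$ |

The upper bound in the first row holds for all $s\le d$ and all price distributions. At $s=d$ it shows that the linear dependence on $d$ conjectured in [11] is not optimal. Our general algorithm enumerates covers of $\mathcal F$ and need not run in polynomial time. For the third row, Theorem 4 gives a separate algorithm that is fast.

The rate comes from treating errors of different sizes separately. A small underestimate is cheap to correct, because it calls for a small overbid that changes the outcome of few auctions. A large underestimate is expensive to correct. A bound on total squared error does not tell the two apart, since it allows the whole statistical error of a rich class to appear as large mistakes. We construct a forecaster for which this cannot happen, and we tune the overbid to each scale.

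### 1.2 Literature review

Learning one's value in repeated second-price auctions was studied without contexts by Weed et al. [22] and Achddou et al. [3]. Flajolet and Jaillet [11] added linear side information and a budget. More recently, Wen et al. [23] obtained regret $\tilde\Theta(\sqrt{dT})$ for a linear model of incremental value without a budget. Hu et al. [16] studied unknown values in budgeted first-price auctions.

The closest work on general classes is that of Foster and Rakhlin [12]. They relate the regret of finite-armed contextual bandits to metric entropy, which gives the exponent $(q+1)/(q+2)$. This is our exponent at $\alpha=0$. For norm-bounded linear models it equals $3/4$, the optimal value without further assumptions [1]. Their reduction to square-loss regression was extended to knapsack constraints in [14, 19], with finitely many actions and a model for the costs. These bounds do not exploit a price density. Theorem 1 shows that a bounded density lowers the exponent for every $0<q<\infty$.

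Our condition on $M$ is a margin condition. In contextual bandits, such conditions have been exploited together with further structure, such as Hölder smoothness with a regular context density [18] or a bounded disagreement coefficient [13]. We assume no such structure. The expression $(q+1)/(q+2+\alpha)$ corresponds to the rate of Audibert and Tsybakov [5] for supervised classification, where all labels are observed. Cesa-Bianchi et al. [10] use chaining with one-sided feedback to compete with Lipschitz policies in an adversarial model.

Several of our tools are borrowed. The forecaster uses the defensive forecasting principle of Vovk et al. [21]. Its stakes ignore small disagreements, in the spirit of the $\epsilon$-insensitive loss [20] and of estimation by robust tests [9, 24]. Covers built from past contexts appear in [12, 17]. Randomized overbidding adapts ideas from apple tasting [15] and inverse gap weighting [2]. Our pacing rule is a form of dual mirror descent [7, 8] with a logarithmic barrier. The fast algorithm separates its data into layers as in Auer [6]. The main new ingredients are the simultaneous guarantee of Lemma 2 and the exploration rule that exploits it.

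**Organization** Section 2 treats learning without a budget constraint. Section 3 adds the budget and then gives the fast algorithm. Section 4 contains the lower bounds. Proofs are in the Appendix.

**Notations** We assume $T\ge6$ and set $\ell=\lceil\log_2T\rceil$ and $\mathcal D=\{2^{-1},\dots,2^{-\ell}\}$. Sums and maxima over $\delta$ range over $\mathcal D$. A tilde on asymptotic notation hides logarithmic factors.

The *past* at round $t$ consists of all variables of earlier rounds. The $\sigma$-field $\mathcal G_t$ is generated by the past, $x_t$, $p_t$ and the advertiser's randomization in round $t$. Thus $\mathbb E[v_t\mid\mathcal G_t]=m_t$.

A *$\delta$-cover* on a finite set of points is a subset of $\mathcal F$ that contains, for each $f\in\mathcal F$, a function within $\delta$ of $f$ at all these points. Let $\mathcal N(\delta,n)$ be the size of a smallest cover, maximized over sets of at most $n$ points. It is always finite. By Alon et al. [4, Lemma 3.5], there is an absolute constant $c$ such that, for $0<\delta\le1$,
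$$\ln\mathcal N(\delta,n)\le c\,(1+\mathrm{fat}(\delta/8))\ln^2(2n/\delta).\tag{1}$$
Finally, we define the nonincreasing function
$$H(\delta)=50\,\ell\,\ln\big(T^6\,\mathcal N(\delta/16,2T)\big).$$

## 2 Unlimited budget

As in [11], the reward without a budget is $a_t(v_t-p_t)$. To prepare for Section 3, we allow money to be converted into value at a varying rate.

**Benchmark analysis** For a multiplier $\lambda\ge0$, define the *loss*
$$L_t(\lambda)=(m_t-\lambda p_t)_+-a_t(m_t-\lambda p_t).$$
It equals $|m_t-\lambda p_t|$ if the advertiser wins an auction with $m_t<\lambda p_t$ or loses one with $m_t>\lambda p_t$. Otherwise it is zero. Without a budget, no strategy earns more than $\mathbb E[(m_t-p_t)_+]$ per round, so the regret is at most $\mathbb E\sum_tL_t(1)$.

In the rest of this section, $\lambda_t>0$ is any multiplier computed from earlier observations, and $z_t=\lambda_tp_t$.

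**Specification of the algorithm** The algorithm first computes a forecast $y_t$ and then adds a random overbid.

*The forecast.* Set $y_1=0$. For each power of two $n<T$, the rounds $n+1,\dots,\min(2n,T)$ form a block. At the start of the block, choose for every $\delta\in\mathcal D$ a smallest $(\delta/16)$-cover $G_\delta$ on $x_1,\dots,x_n$. Give each pair $(\delta,g)$ with $g\in G_\delta$ the weight $w(\delta,g)=1/(\ell|G_\delta|)$. Define the stake
$$\psi_\delta(u)=\tfrac14\,\mathrm{sign}(u)\,(|u|-\delta/4)_+.$$
In round $t$, let $y_t$ be the smallest $y\in[0,1]$ such that
$$\sum_{\delta}\sum_{g\in G_\delta}w(\delta,g)\,\psi_\delta(g(x_t)-y)=0.\tag{2}$$
A solution exists because the sum is continuous in $y$, nonnegative at $0$ and nonpositive at $1$. After the auction, update
$$w(\delta,g)\leftarrow w(\delta,g)\,\big[1+a_t\,\psi_\delta(g(x_t)-y_t)\,(v_t-y_t)\big].$$
The weights stay positive, and by (2) they always sum to one. Each pair can be viewed as a gambler who bets against the forecast only when the disagreement exceeds its own approximation error.

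*The overbid.* Let
$$S_t=1+\sum_{j<t}a_j(z_j-y_j)_+,\qquad\pi_t(\delta)=\min\Big\{1,\frac{H(\delta)}{\delta S_t}\Big\}.$$
The counter $S_t$ records payments in excess of the forecasts, and it is observable. Draw $U_t$ uniformly from $[0,1]$. Let $\xi_t$ be the largest value of $2\delta$ such that $\delta\in\mathcal D$ and $U_t\le\pi_t(\delta)$, or $0$ if there is none. Bid
$$b_t=\min(1,u_t/\lambda_t),\qquad\text{where }u_t=\min(1,y_t+\xi_t).\tag{3}$$
The auction is won exactly when $z_t\le u_t$. Since $\pi_t$ is nonincreasing, the event $\{\xi_t\ge2\delta\}$ has probability $\pi_t(\delta)$ given the past, $x_t$ and $p_t$.

**Regret analysis** Let
$$K_\delta=\sum_{t=1}^Ta_t\,\mathbb 1\{|y_t-m_t|>\delta\}$$
count the won auctions in which the forecast is off by more than $\delta$. The next lemma bounds this count using only the entropy at scale $\delta/16$, however rich $\mathcal F$ is at finer scales.

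**Lemma 2.** *For any non-anticipating bids, with probability at least $1-2/T^3$, we have $K_\delta\le H(\delta)/\delta^2$ for all $\delta\in\mathcal D$ with $\delta\ge16\zeta$.*

The overbid transfers this guarantee from won auctions to lost ones. For $\epsilon\in\mathcal D$, set
$$\Gamma(\epsilon)=T\epsilon M(3\epsilon)+\frac{H(\epsilon)}\epsilon+\max_{\delta\ge\epsilon}\sqrt{T\,M(3\delta)\,H(\delta)}.$$

**Theorem 2.** *For every $\epsilon\in\mathcal D$ with $\epsilon\ge16\zeta$, bidding according to (3) gives*
$$\mathbb E\sum_{t=1}^TL_t(\lambda_t)\le48\,\ell^2\,\Gamma(\epsilon).$$

The algorithm is not told $M$, $\zeta$ or $\epsilon$. In the last term of $\Gamma$, the entropy at each scale is discounted by the frequency of near ties at the same scale.

## 3 Limited budget

We return to the reward $a_tv_t$ and an arbitrary finite budget $B>0$.

### 3.1 General case

**Benchmark analysis** Define the convex function
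$$\Phi(\lambda)=\lambda B+T\,\mathbb E[(m(X,P)-\lambda P)_+].$$
Let $\lambda_*$ minimize $\Phi$ on $[0,\infty)$, and put $\phi(\lambda)=(\Phi(\lambda)-\Phi(\lambda_*))/T$.

**Lemma 3.** *For any $\mathcal G_t$-measurable indicators $a_t$ and any $\lambda\ge0$,*
$$\mathbb E\sum_ta_tv_t=\Phi(\lambda)-\mathbb E\sum_tL_t(\lambda)+\lambda\,\mathbb E\Big[\sum_ta_tp_t-B\Big].\tag{4}$$
*In particular, $\mathrm{OPT}\le\Phi(\lambda_*)$.*

**Specification of the algorithm** The advertiser releases its budget gradually into an account and bids in proportion to the balance $W_t$. With $\eta=T^{-1/2}$ and $\rho=(1-\eta)B/T$, set
$$W_1=\eta B,\qquad W_{t+1}=W_t+\rho-a_tp_t,\qquad\lambda_t=\frac1{\eta W_t}.\tag{5}$$
The bid is (3) with this multiplier.

**Regret analysis** The next lemma separates pacing from learning.

**Lemma 4.** *Let $\lambda_t$ follow (5). Any strategy with $b_t\le1/\lambda_t$ stays within the budget and satisfies*
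$$R_{B,T}\le\mathbb E\sum_{t=1}^T\Big[L_t(\lambda_t)-\tfrac12\phi(\lambda_t)\Big]+(2+\ln T)\sqrt T.$$

Since $\phi(\lambda_t)\ge0$, Theorem 2 and Lemma 4 immediately give the general upper bound.

**Theorem 3.** *Under Assumption 1, for every $B>0$ and every $\epsilon\in\mathcal D$ with $\epsilon\ge16\zeta$, bidding according to (3) and (5) gives*
$$R_{B,T}\le48\,\ell^2\,\Gamma(\epsilon)+(2+\ln T)\sqrt T.$$

### 3.2 A fast algorithm for linear models

In this subsection only, we make the following assumption. The advertiser need not know $r$ or $C$.

**Assumption 2.** *We have $m(X,P)=X^\top\theta_*$, where $X,\theta_*\in\mathbb R^d$ have Euclidean norm at most $1$. Moreover, $P\ge r>0$ and $M(\delta)\le C\delta$ for all $\delta>0$.*

**Specification of the algorithm** Let $\epsilon$ be the power of two in $(T^{-1/5}/2,\,T^{-1/5}]$. The *layers* are the scales $\delta\in\mathcal D$ with $\delta\ge\epsilon$. Let $\pi$ be the distribution on layers proportional to $\delta^{-2}$, so that $\frac34(\epsilon/\delta)^2\le\pi(\delta)\le(\epsilon/\delta)^2$. Each point of the grid $\{\epsilon,2\epsilon,3\epsilon,\dots\}$ has its own vectors $\theta^\delta$, one per layer, which are set to zero when the point is first used.

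In round $t$:

1. Round the multiplier (5) up to a grid point $\hat\lambda_t$, and use the vectors of that point. Write $\hat z_t=\hat\lambda_tp_t$.
2. Set $I_t^1=[0,1]$. For $\delta=1/2,1/4,\dots,\epsilon$, let $I_t^\delta$ be the closed subinterval of $I_t^{2\delta}$ of length $\delta$ whose center is closest to $x_t^\top\theta^\delta$.
3. Draw a layer $\delta_t$ from $\pi$. Bid $\min(1,u_t/\hat\lambda_t)$, where $u_t=\max I_t^{2\delta_t}$.
4. If $\hat z_t\in I_t^{2\delta_t}$, the auction has been won. In that case update only the layer $\delta=\delta_t$, by
$$\theta^\delta\leftarrow\theta^\delta+\frac{\delta^2}{8\ln T}\,(v_t-x_t^\top\theta^\delta)\,x_t.$$

**Regret analysis** Layer $\delta$ *errs* in round $t$ if $m_t$ and $\hat z_t$ both lie in $I_t^{2\delta}$ but $m_t\notin I_t^\delta$.

**Lemma 5.** *For each grid point $\lambda$ and layer $\delta$, the expected number of rounds in which $\hat\lambda_t=\lambda$ and layer $\delta$ errs is $O(\ell/(\delta\epsilon)^2)$.*

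Separate vectors prevent the budget from feeding a layer's noise back into the selection of its training data. However, we cannot afford the bound of Lemma 5 at every grid point. Call a grid point $\lambda$ *$\delta$-heavy* if
$$2\delta\,\mathbb P\big[|X^\top\theta_*-\lambda P|\le2\delta\big]>\epsilon^2+\frac1{4\ell}\min_{[\lambda-\epsilon,\lambda]}\phi.\tag{6}$$
At the other points, the negative term in Lemma 4 pays for the errors, up to $O(\epsilon^2)$ per round and layer. Convexity forces heavy points to be rare.

**Lemma 6.** *The number of $\delta$-heavy grid points is $O\big(\ell\ln(T/r)\cdot\delta/(r\epsilon)\big)$.*

**Theorem 4.** *Under Assumption 2, this algorithm uses $O(d\log T)$ arithmetic operations per auction. For every $B>0$, its regret is $\tilde O((C+1/r)\,T^{3/5})$, with no dependence on $d$.*

## 4 Lower bounds

Call an instance *$\alpha$-regular* if $B=T/16$, $P\ge1/8$, $f_*(X)\ge1/4$, $V$ is independent of $P$ given $X$, and $\nu\in\mathcal P(\alpha,C_0)$. For $\alpha=1$ we also require a continuous conditional price density bounded by an absolute constant. A $1$-regular instance is $\alpha$-regular for every $\alpha\le1$.

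We may assume that the algorithm bids $0$ after round $\tau^*$, since this leaves its reward unchanged. The benchmark is an online strategy and can fall short of $\Phi(\lambda_*)$. The following lemma accounts for this.

**Lemma 7.** *Suppose $P\ge1/8$ and fix $\lambda\ge0$. Let $\mathcal L=\mathbb E\sum_tL_t(\lambda)$ for the algorithm. Let $\mathcal L'$ be the same quantity for a reference strategy that is run for all $T$ rounds and pays $Q$ in total. Then*
$$R_{B,T}\ge\mathcal L-\mathcal L'-(\lambda+8)\,\mathbb E|Q-B|-\lambda-1.$$
*In particular, if the expected total payment from bidding $f_*(x_t)$ is within $1$ of $B$, then*
$$R_{B,T}\ge\mathbb E\sum_tL_t(1)-10\sqrt T.\tag{7}$$

The first lower bound reflects the richness of the class.

**Theorem 5.** *Let $\mathcal F$ have range in $[1/4,3/4]$. Suppose that $\delta,\Delta>0$ and $n$ satisfy*
$$\mathrm{fat}(\delta)>n,\qquad\ln\mathcal N(\Delta/2,n)\le n/10,\qquad n\ge2\Delta^2\delta^\alpha T+20\ln T.$$
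*Then every algorithm has regret at least $\delta^{1+\alpha}T/1280-10\sqrt T$ on some $\alpha$-regular instance.*

The second comes from the budget alone and holds even when the values are known.

**Theorem 6.** *Suppose that $f(x)\in[1/4,3/4]$ for some $f\in\mathcal F$ and $x\in\mathcal X$. For all large $T$, every algorithm has regret $\Omega(\sqrt T)$ on some $1$-regular instance.*

The third shows that the contribution of coarse scales to $\Gamma$ can also be necessary.

**Theorem 7.** *Let $\mathcal F$ be the class of $s$-sparse linear models. If $d\ge1+\sqrt{sT}$ and $T/s$ exceeds an absolute constant, every algorithm has regret $\Omega(\sqrt{sT})$ on some $1$-regular instance.*

## 5 Concluding remark

Under the price assumptions of [11], one number attached to the value model determines the optimal regret exponent. Two questions remain. Theorem 1 concerns growth in $T$, and we do not claim that $\Gamma$ has the best dependence on the other parameters of every class. Also, our only efficient algorithm is for Euclidean linear models. An efficient forecaster with the guarantee of Lemma 2 for another class, such as the $\ell_1$ ball, would give an efficient bidder with the regret of Theorem 3.

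# Appendix

## A Proof of Lemma 1

Since $P\in(0,1]$, we have $\bar L\ge1$. Fix $\lambda$, condition on $X$, and write $f=f_*(X)$. We claim that $|f-\lambda P|\le\delta$ has conditional probability at most $4\bar L\delta/f$.

This is trivial if $f\le2\delta$. Otherwise the event requires $\lambda\ge\lambda P\ge f/2$, and it confines $P$ to an interval of length $2\delta/\lambda\le4\delta/f$. This proves the claim. Taking expectations gives the lemma. ∎

## B Proof of Lemma 2

Fix $\delta\ge16\zeta$ and the block that starts after round $n$. Put $N=\mathcal N(\delta/16,2T)$ and $\Lambda=\ln(T^6N)$. Let $g$ be the first element of $G_\delta$ that is within $\delta/16$ of $f_*$ on $x_1,\dots,x_n$.

Call $t\in\{n+1,\dots,2n\}$ *bad* if $|g(x_t)-f_*(x_t)|>3\delta/16$, and *good* otherwise. If $2n>T$, extend the i.i.d. sequence of contexts for this definition.

*There are few bad rounds.* Let $E_k$ be the event that some $f\in\mathcal F$ is within $\delta/16$ of $f_*$ on the first $n$ points and more than $3\delta/16$ away on at least $k$ of the next $n$. Swapping $x_i$ with $x_{n+i}$, independently for each $i$ with probability $1/2$, preserves the law of the sample.

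Fix the $2n$ points and a $(\delta/16)$-cover on them of size at most $N$. If $E_k$ holds after the swaps, some element $f'$ of this cover has $|f'-f_*|>\delta/8$ at $k$ or more positions, all of them in the second half. For a fixed $f'$, the swaps produce this with probability at most $2^{-k}$. Hence $\mathbb P[E_k]\le N2^{-k}$. Taking $k=\lceil1.5\Lambda\rceil$ shows that, with probability at least $1-T^{-6}$, there are at most $1.5\Lambda$ bad rounds.

*Large forecast errors enrich $(\delta,g)$.* Write
$$\psi_t=\psi_\delta(g(x_t)-y_t),\qquad F_t=1+a_t\psi_t(v_t-y_t),\qquad\chi_t=a_t\mathbb 1\{|y_t-m_t|>\delta\}.$$
In a good round, $|g(x_t)-m_t|\le\delta/4$. Therefore
$$\psi_t(m_t-y_t)\ge|\psi_t|\,\big(|g(x_t)-y_t|-\delta/4\big)=4\psi_t^2.$$
We have $|\psi_t|\le1/4$, and $(1+u)^{-1}\le1-u+2u^2$ for $u\ge-1/2$. So in a good round
$$\mathbb E[F_t^{-1}\mid\mathcal G_t]\le1-2a_t\psi_t^2\le\exp(-\delta^2\chi_t/32).$$
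The last step holds because $\chi_t=1$ forces $|g(x_t)-y_t|>3\delta/4$, and hence $|\psi_t|\ge\delta/8$. In a bad round,
$$F_t^{-1}\exp(\delta^2\chi_t/32)\le\tfrac43e^{1/128}\le e^{0.3}.$$
By successive conditioning, the product over the block
$$Z=\prod_tF_t^{-1}\exp\big(\delta^2\chi_t/32-0.3\cdot\mathbb 1\{t\text{ is bad}\}\big)$$
has mean at most one. Thus $Z\le T^5$ with probability at least $1-T^{-5}$.

The weight of $(\delta,g)$ starts at no less than $1/(TN)$ and never exceeds one, so $\prod_tF_t\le TN$. When both of the above events hold,
$$\frac{\delta^2}{32}\sum_t\chi_t\le\Lambda+0.3\cdot1.5\Lambda,$$
which gives $\sum_t\chi_t\le47\Lambda/\delta^2$ for the block.

There are $\ell$ blocks and at most $\ell$ scales, so the total failure probability is at most $2\ell^2T^{-5}\le2T^{-3}$. Summing over the blocks and adding round $1$ gives $K_\delta\le50\ell\Lambda/\delta^2$. ∎

## C Proof of Theorem 2

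Write $\Gamma=\Gamma(\epsilon)\ge1$, $L_t=L_t(\lambda_t)$, $e_t=|y_t-m_t|$ and $o_t=a_t(z_t-y_t)_+\in[0,1]$. All scales in this proof satisfy $\delta\ge\epsilon$. We use two facts.

First, $\lambda_t$ is determined by the past. Given the past and $U_t$, the event $|m_t-z_t|\le u$ therefore has probability at most $M(u)$.

Second, Lemma 2 and $K_\delta\le T$ give
$$\delta\,\mathbb EK_\delta\le H(\delta)/\delta+1\le2\Gamma.\tag{8}$$

*Step 1: the cost of overbidding.* We claim that
$$o_t\le\epsilon\,\mathbb 1\{|m_t-z_t|\le2\epsilon\}+\sum_\delta2\delta\Big(a_t\mathbb 1\{e_t>\delta\}+\mathbb 1\{|m_t-z_t|\le3\delta,\ \xi_t\ge2\delta\}\Big).$$
If $0<o_t\le\epsilon$, then either $e_t>\epsilon$ or $|m_t-z_t|\le2\epsilon$. Suppose instead that $o_t\in(\delta,2\delta]$. Winning required $\xi_t>\delta$, so $\xi_t\ge2\delta$ because $\xi_t$ is a power of two. Moreover, either $e_t>\delta$ or $|m_t-z_t|\le3\delta$. This proves the claim.

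The rounds with $S_t\le\Gamma$ raise the counter to at most $\Gamma+1$. In all other rounds, $\pi_t(\delta)\le H(\delta)/(\delta\Gamma)$. Applying the claim to those rounds and using (8) gives
$$\mathbb ES_{T+1}\le\Gamma+1+T\epsilon M(2\epsilon)+4\ell\Gamma+\sum_\delta\frac{2TM(3\delta)H(\delta)}\Gamma\le9\ell\Gamma.\tag{9}$$

*Step 2: missed opportunities.* Let $J_t(\delta)=\mathbb 1\{\delta<e_t\le2\delta,\ z_t<m_t\}$. This indicator does not depend on $U_t$. If $J_t(\delta)=1$ and $\xi_t\ge2\delta$, then $u_t\ge m_t>z_t$ and the auction is won. Hence
$$\mathbb EJ_t(\delta)\le\mathbb E\big[a_t\mathbb 1\{e_t>\delta\}/\pi_t(\delta)\big].$$
Since $1/\pi_t(\delta)\le1+\delta S_{T+1}/H(\delta)$, we obtain
$$\delta\sum_t\mathbb EJ_t(\delta)\le\delta\,\mathbb EK_\delta+\mathbb E\Big[\frac{\delta^2K_\delta}{H(\delta)}S_{T+1}\Big]\le2\Gamma+9\ell\Gamma+1\le12\ell\Gamma.\tag{10}$$
Here we used that the quantity in brackets is at most $S_{T+1}$ on the event of Lemma 2, and at most $T(T+1)$ always.

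*Step 3: the loss.* We claim that
$$L_t\le2o_t+2\epsilon\,\mathbb 1\{|m_t-z_t|\le2\epsilon\}+\sum_\delta2\delta\big(a_t\mathbb 1\{e_t>\delta\}+J_t(\delta)\big).$$
Only the case $L_t>2\epsilon$ needs checking. If the auction is won, then $L_t=z_t-m_t\le o_t+e_t$. Either $L_t\le2o_t$, or $e_t>\epsilon$ and the sum over $\delta$ is at least $e_t$. If the auction is lost, then $y_t\le u_t<z_t<m_t$. So $L_t<e_t$, and one of the terms $2\delta J_t(\delta)$ is at least $e_t$.

Summing the claim over $t$ and using (8)–(10) gives
$$\mathbb E\sum_tL_t\le18\ell\Gamma+2\Gamma+4\ell\Gamma+24\ell^2\Gamma\le48\ell^2\Gamma.\qquad∎$$

## D Proof of Lemma 3

Conditioning on $\mathcal G_t$ gives $\mathbb E[a_tv_t]=\mathbb E[a_tm_t]$. By the definition of the loss,
$$a_tm_t=(m_t-\lambda p_t)_+-L_t(\lambda)+\lambda a_tp_t.$$
Summing over $t$ gives (4).

For any strategy, apply (4) to the indicators $a_t\mathbb 1\{t<\tau^*\}$. They are $\mathcal G_t$-measurable and their total cost is at most $B$. Since losses are nonnegative, the strategy earns at most $\Phi(\lambda)$ for every $\lambda\ge0$. ∎

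## E Proof of Lemma 4

The payment in round $t$ is at most $b_t\le\eta W_t$, so $W_{t+1}\ge(1-\eta)W_t+\rho$. Since $W_1\ge\rho/\eta$, induction gives $W_t\ge\rho/\eta>0$. The total payment is $B-W_{T+1}$. Hence the budget is respected and $W_{T+1}\le B$.

Put $g_t=\lambda_t(\rho-a_tp_t)$. The preceding bounds show that $|g_t|\le1$, and we have $W_{t+1}=W_t(1+\eta g_t)$. Using $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$,
$$\sum_tg_t\le\frac{\ln(W_{T+1}/W_1)+\eta^2T}\eta\le(1+\ln T)\sqrt T.$$

By Lemma 3, $\mathrm{OPT}/T\le\Phi(\lambda_t)/T-\phi(\lambda_t)$. Multiply by $1-\eta\in[1/2,1]$ and take expectations. Since $\lambda_t$ is determined by the past,
$$(1-\eta)\frac{\mathrm{OPT}}T\le\mathbb E\big[\lambda_t\rho+(m_t-z_t)_+-\tfrac12\phi(\lambda_t)\big]=\mathbb E\big[a_tm_t+g_t+L_t(\lambda_t)-\tfrac12\phi(\lambda_t)\big].$$
Sum over $t$ and use $\eta\,\mathrm{OPT}\le\sqrt T$. ∎

## F Proof of Lemma 5

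The grid point of a round is chosen before the data of that round are drawn. We may therefore generate the process by giving each grid point its own independent list of $T$ i.i.d. tuples $(x_t,v_t,p_t,\delta_t)$, and reading the next tuple whenever that point is used. It suffices to count errors along one entire list, which we index by $t$.

Fix $\delta$ and let $\gamma=\delta^2/(8\ln T)$. If $m_t\in I_t^{2\delta}$ and $|x_t^\top\theta^\delta_t-m_t|\le\delta/2$, then $m_t\in I_t^\delta$ by construction. So an error requires both $\hat z_t\in I_t^{2\delta}$ and $|x_t^\top(\theta_t^\delta-\theta_*)|>\delta/2$.

Split $\theta^\delta_t-\theta_*=\mathbf b_t+\mathbf n_t$ into a bias and a noise term, with $\mathbf b_1=-\theta_*$ and $\mathbf n_1=0$. When the layer is updated, these change to
$$\mathbf b_{t+1}=A_t\mathbf b_t,\qquad\mathbf n_{t+1}=A_t\mathbf n_t+\gamma(v_t-m_t)x_t,\qquad\text{where }A_t=\mathrm{Id}-\gamma x_tx_t^\top.$$
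In other rounds they are unchanged.

*The bias.* Each update lowers $\|\mathbf b_t\|^2$ by at least $\gamma(x_t^\top\mathbf b_t)^2$. Thus at most $16/(\gamma\delta^2)$ updates have $|x_t^\top\mathbf b_t|>\delta/4$. The event $\{\hat z_t\in I_t^{2\delta},\ |x_t^\top\mathbf b_t|>\delta/4\}$ is independent of $\delta_t$, and it leads to such an update with probability $\pi(\delta)$. Its expected number of occurrences is therefore at most
$$\frac{16}{\gamma\delta^2\pi(\delta)}=O\Big(\frac\ell{(\delta\epsilon)^2}\Big).$$

*The noise.* Condition on all the triples $(x_t,p_t,\delta_t)$, and on the values $v_t$ of the rounds with $\delta_t>\delta$. This fixes all coarser layers, and hence the rounds in which layer $\delta$ is updated. The values in those rounds remain independent with means $m_t$. So $\mathbf n_t=\sum_j\mathbf c_{j,t}(v_j-m_j)$ for fixed vectors $\mathbf c_{j,t}$, where $j$ ranges over earlier updates.

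Let $\Sigma_t=\sum_j\mathbf c_{j,t}\mathbf c_{j,t}^\top$. Then $\Sigma_t\preceq\gamma\,\mathrm{Id}$ by induction, since at an update
$$\Sigma_{t+1}=A_t\Sigma_tA_t+\gamma^2x_tx_t^\top\preceq\gamma A_t^2+\gamma^2x_tx_t^\top\preceq\gamma A_t+\gamma^2x_tx_t^\top=\gamma\,\mathrm{Id}.$$
Hoeffding's inequality now gives
$$\mathbb P\big[|x_t^\top\mathbf n_t|>\delta/4\big]\le2e^{-\delta^2/(8\gamma)}=2/T.$$
The noise thus accounts for at most two errors in expectation. ∎

## G Proof of Lemma 6

Extend $\phi$ to $\mathbb R$ by the same formula, and let $h=2\delta/r\ge2\epsilon$. Consider a $\delta$-heavy point $\lambda$ with $|\lambda-\lambda_*|\ge2h$, and its window $[\lambda-h,\lambda+h]$.

Take the one-sided derivatives of $\phi$ at the two ends of the window, from the outside. Let $A$ be the absolute value of the one nearer to $\lambda_*$, and $A'$ that of the other. Differentiating $\Phi$ gives
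$$A'-A=\mathbb E\big[P\,\mathbb 1\{|X^\top\theta_*/P-\lambda|\le h\}\big]\ge r\,\mathbb P\big[|X^\top\theta_*-\lambda P|\le2\delta\big].$$
By convexity, $\phi\ge(h-\epsilon)A\ge\delta A/r$ on $[\lambda-\epsilon,\lambda]$. Combining these facts with (6) and $\delta\le1/2$ gives
$$1\ge A'-A\ge r\epsilon^2+\frac A{8\ell}.$$

Now list disjoint windows of such points on one side of $\lambda_*$, moving away from $\lambda_*$. The value of $A$ for each window is at least the sum of the increments $A'-A$ of the earlier windows. By induction, the $k$-th increment is at least $r\epsilon^2(1+1/(8\ell))^{k-1}$. As no increment exceeds one, the list has length $O(\ell\ln(T/r))$.

Take a maximal list on each side. Every heavy point is within $2h$ of $\lambda_*$ or of a listed point. An interval of length $4h$ contains $O(h/\epsilon)$ grid points, which proves the lemma. ∎

## H Proof of Theorem 4

Each round takes at most $\ell$ inner products and one vector update, which gives the running time. Since $b_t\le1/\hat\lambda_t\le1/\lambda_t$, Lemma 4 applies.

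We have $|\hat z_t-z_t|\le\epsilon$. If $|m_t-z_t|>2\epsilon$, then $m_t-\hat z_t$ has the same sign as $m_t-z_t$ and at least half its size. Hence
$$L_t(\lambda_t)\le2L_t(\hat\lambda_t)+2\epsilon\,\mathbb 1\{|m_t-z_t|\le2\epsilon\}.\tag{11}$$

Next we claim that
$$L_t(\hat\lambda_t)\le\epsilon\,\mathbb 1\{|m_t-\hat z_t|\le\epsilon\}+\sum_{\delta\ge\epsilon}2\delta\,\mathbb 1\{|m_t-\hat z_t|\le2\delta,\ \delta_t\ge\delta\}+\sum_{\delta\ge\epsilon}2\delta\,\mathbb 1\{\text{layer }\delta\text{ errs}\}.\tag{12}$$
If $\hat z_t>1$, the auction is lost and the loss is zero. If $m_t$ and $\hat z_t$ both lie in $I_t^\epsilon$, the first term covers the loss. Otherwise there is a layer $\delta$ such that both lie in $I_t^{2\delta}$ but not both lie in $I_t^\delta$. The loss is then at most $|m_t-\hat z_t|\le2\delta$, and there are three cases.

- If $m_t\notin I_t^\delta$, then layer $\delta$ errs.
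- If $m_t\in I_t^\delta$ and $\hat z_t$ lies below $I_t^\delta$, the auction is won and the loss is zero.
- If $m_t\in I_t^\delta$ and $\hat z_t$ lies above $I_t^\delta$, a loss requires a win. This needs $u_t>\max I_t^\delta$, and so $\delta_t\ge\delta$.

This proves (12). Since $\mathbb P[\delta_t\ge\delta]=O(\epsilon^2/\delta^2)$, the last term of (11) and the first two terms of (12) contribute $O(C\ell T\epsilon^2)$ in expectation over all rounds.

It remains to bound the errors. If $\hat\lambda_t$ is not $\delta$-heavy, then given the past, the mean of $2\delta\,\mathbb 1\{\text{layer }\delta\text{ errs}\}$ is at most $\epsilon^2+\phi(\lambda_t)/(4\ell)$. Summing over layers and including the factor $2$ in (11) gives at most $2\ell\epsilon^2+\phi(\lambda_t)/2$. The second part cancels in Lemma 4.

By Lemmas 5 and 6, the heavy points contribute at most
$$\sum_{\delta\ge\epsilon}4\delta\cdot O\Big(\frac\ell{\delta^2\epsilon^2}\Big)\cdot O\Big(\frac{\ell\ln(T/r)\,\delta}{r\epsilon}\Big)=\tilde O\Big(\frac1{r\epsilon^3}\Big).$$
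Both $T\epsilon^2$ and $\epsilon^{-3}$ are $O(T^{3/5})$. ∎

## I Proof of Lemma 7

The algorithm pays at most $B+1$. By (4), it earns at most $\Phi(\lambda)-\mathcal L+\lambda$.

Again by (4), the reference strategy earns at least $\Phi(\lambda)-\mathcal L'-\lambda\,\mathbb E|Q-B|$ before the budget is enforced. Enforcing the budget removes the win in round $\tau^*$ and at most $8(Q-B)_+$ later wins, each worth at most one. What remains is a lower bound on $\mathrm{OPT}$, and the first claim follows.

For (7), take $\lambda=1$ and the reference bids $f_*(x_t)$. Then $\mathcal L'=0$. Also, $Q$ is a sum of $T$ independent variables in $[0,1]$, so $\mathbb E|Q-B|\le1+\sqrt T/2$. Finally, $11+4.5\sqrt T\le10\sqrt T$. ∎

## J Proof of Theorem 5

In Appendices J–L, a price *drawn from* an interval has the symmetric triangular density on that interval. A *low* price is drawn from $[1/8,1/4]$ and a *high* price from $[7/8,1]$.

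*The family of models.* Let $x^0,x^1,\dots,x^n$ be $\delta$-shattered with levels $c_i$. Necessarily $c_i\in[1/4,3/4]$ and $\delta\le1/4$. For each $\sigma\in\{\pm1\}^n$, choose $f_\sigma\in\mathcal F$ with $\sigma_i(f_\sigma(x^i)-c_i)\ge\delta$ for $1\le i\le n$. Put
$$\mu=\frac{\delta^\alpha}8,\qquad k_\sigma=\frac\mu{2n}\sum_{i:\,\sigma_i=1}c_i\le\frac3{64}.$$

Group the sign vectors according to three data: the integer $\lfloor Tk_\sigma\rfloor$, the integer $\lfloor Tf_\sigma(x^0)\rfloor$, and a representative of $f_\sigma$ in a smallest $(\Delta/2)$-cover on $x^1,\dots,x^n$. The largest group $\Sigma$ satisfies
$$\ln|\Sigma|\ge n\ln2-2\ln T-n/10\ge0.49n.$$
Fix $\sigma^0\in\Sigma$. For $\sigma\in\Sigma$, the functions $f_\sigma$ and $f_{\sigma^0}$ differ by at most $\Delta$ at $x^1,\dots,x^n$ and by at most $1/T$ at $x^0$.

*The instances.* The law of $(X,P)$ is the same for all $\sigma\in\Sigma$.

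- The context is $x^0$ with probability $1/2$. Its price is low with probability $\omega$ and high otherwise, where $\omega\in[0,1]$ solves $3\omega/32+k_{\sigma^0}=1/16$.
- Each other context $x^i$ has probability $1/(2n)$. Its price is drawn from $[c_i-\delta/2,c_i+\delta/2]$ with probability $\mu$, and is high otherwise.

The value is Bernoulli with mean $f_\sigma(X)$, independently of the price. Bidding $f_\sigma(x_t)$ costs $3\omega/32+k_\sigma$ per round in expectation, which is within $1/T$ of $1/16$. So (7) applies.

To check regularity, let $u\le1/8$. The event $|f_\sigma(X)-\lambda P|\le u$ forces $\lambda\ge1/8$. Given $X$, it confines $P$ to an interval of length at most $16u$. Therefore
$$M(u)\le256u+\mu\min(1,32u/\delta)\le260u^\alpha.$$
The final bound is trivial for $u>1/8$. For $\alpha=1$, the conditional densities are continuous and at most $17$.

*Small loss reveals the signs.* Draw $\sigma$ uniformly from $\Sigma$, and let $\mathcal L=\mathbb E\sum_tL_t(1)$, averaged over $\sigma$. Suppose for contradiction that $\mathcal L<\mu\delta T/160$.

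Let $\hat\sigma^t_i=1$ if the algorithm would bid at least $c_i$ on context $x^i$ in round $t$, and let $\hat\sigma^t_i=-1$ otherwise. If $\hat\sigma_i^t\ne\sigma_i$ and $x^i$ arrives, a loss of at least $\delta/2$ occurs with probability at least $\mu/2$. Hence
$$\mathbb EL_t(1)\ge\frac{\mu\delta}8\cdot\frac1n\sum_i\mathbb P[\hat\sigma^t_i\ne\sigma_i].$$
So for some $t$, the average error probability is below $1/20$.

Let the transcript consist of the algorithm's random seed, all contexts and prices, and the values of won auctions. It determines $\hat\sigma^t$. Apply Fano's inequality to each coordinate and use the concavity of binary entropy, whose value at $1/20$ is below $0.2$ nats. The conditional entropy of $\sigma$ given the transcript is then at most $0.2n$. The mutual information between $\sigma$ and the transcript is thus at least $0.29n$.

*Small loss limits the information.* The mutual information is at most the average Kullback–Leibler divergence of the law of the transcript under $\sigma$ from its law under $\sigma^0$. For means $f,f'\in[1/4,3/4]$, the divergence between the Bernoulli laws is at most $6(f-f')^2$.

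Every win at a high price causes a loss of at least $1/8$. So the expected number of wins at $x^1,\dots,x^n$ is at most $\mu T/2+8\mathcal L$. By the chain rule, the mutual information is at most
$$6\Delta^2(\mu T/2+8\mathcal L)+6/T\le\tfrac12\Delta^2\delta^\alpha T+1<0.29n.$$
This is a contradiction. Hence $\mathcal L\ge\delta^{1+\alpha}T/1280$, and (7) completes the proof. ∎

## K Proof of Theorem 6

Use the single context $x$ and the deterministic value $f(x)$. The regret is $f(x)\ge1/4$ times the regret with unit values, so we compute with unit values.

Let $K\ge1$ and $w\le1/32$ be absolute constants to be chosen. Put $\gamma=K/\sqrt T$, and take $T$ large enough that $\gamma\le1/8$. We define two instances, labelled $+$ and $-$. In instance $\pm$, the price is drawn from an interval of half-width $w$ centered at

- $1/4$ (*cheap*) with probability $1/4\pm\gamma$;
- $1/2$ (*medium*) with probability $\gamma/4$;
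- $3/4$ (*expensive*) otherwise.

The densities are at most $1/w$, so both instances are $1$-regular by Lemma 1. We measure losses at $\lambda_+=1/(1/4+w)$ and $\lambda_-=1/(3/4-w)$, respectively. Implied constants below do not depend on $K$ or $w$.

*The algorithm's loss.* The divergence between the two price laws is at most their $\chi^2$-divergence, which is at most $40\gamma^2$. By Pinsker's inequality, for $t\le n=\lfloor T/(80K^2)\rfloor$,
$$\mathbb P_+[b_t\ge1/2]+\mathbb P_-[b_t<1/2]\ge1/2.$$
In instance $+$, a bid of at least $1/2$ wins a medium item with probability at least $\gamma/8$. In instance $-$, a smaller bid misses one with probability at least $\gamma/8$. Either event causes a loss of at least $1/4$. Hence, for large $T$,
$$\mathcal L_++\mathcal L_-\ge n\gamma/64=\Omega(\sqrt T/K).\tag{13}$$

For the reference strategies we use the following consequence of Hoeffding's inequality, obtained by integrating the tail. If $Z$ is a constant plus a sum of at most $T$ independent variables with ranges of length one, and $\mathbb EZ\ge K\sqrt T/8$, then
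$$\mathbb E[(-Z)_+]\le e^{-K^2/32}\sqrt T.\tag{14}$$

*Reference strategy for instance $+$.* Buy the cheap items until the payments exceed $B$, and then stop. Let $Z$ be the total price of all cheap items minus $B$, so that $\mathbb EZ=K\sqrt T/4$. Then $|Q-B|\le1+(-Z)_+$. At most $8Z_+$ cheap items are missed, each with loss at most $8w$, and there are no other losses. By (14),
$$\mathcal L'+\mathbb E|Q-B|=O\big((wK+e^{-K^2/32})\sqrt T+1\big).$$

*Reference strategy for instance $-$.* Let $\tau=\lceil T^{2/3}\rceil$. Let $Q_1$ be the total price of the cheap and medium items in the first $T-\tau$ rounds, and $Q_2$ their total price in the last $\tau$ rounds. Put $Z=B-Q_1-\mathbb EQ_2$. Then $\mathbb EZ=K\sqrt T/8$ and $\mathbb EZ^2\le2K^2T$.

The strategy buys every cheap and medium item. In the last $\tau$ rounds it also buys expensive items, as long as it has spent less than $Z_+$ on them. Only these purchases cause losses. There are at most $2(Z_++1)$ of them, each with loss at most $4w$.

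Let $G$ be the total price of all expensive items in the last $\tau$ rounds, so that $\mathbb EG\ge\tau/2$. The amount spent on expensive items lies between $\min(Z_+,G)$ and $Z_++1$. Therefore
$$|Q-B|\le1+|Q_2-\mathbb EQ_2|+(-Z)_++(Z_+-G)_+.$$
Also, $(Z_+-G)_+\le Z^2/\mathbb EG+|G-\mathbb EG|$. The variances of $Q_2$ and $G$ are at most $\tau$, so (14) gives
$$\mathcal L'+\mathbb E|Q-B|=O\big((wK+e^{-K^2/32})\sqrt T+K^2T^{1/3}\big).$$

*Conclusion.* Both multipliers are at most $4$. By Lemma 7 and (13), the sum of the two regrets is at least
$$\Big(\Omega(1/K)-O\big(wK+e^{-K^2/32}\big)\Big)\sqrt T-O(K^2T^{1/3}).$$
Choose $K$ large, and then $w$ small, so that the coefficient of $\sqrt T$ is positive. ∎

## L Proof of Theorem 7

For bounded $s$ the claim follows from Theorem 6, so assume that $s$ is large. Let $k=s-1$, and let $n$ be the largest even integer at most $\sqrt{T/k}$. We may assume $n\ge32$. We use $kn+1\le d$ coordinate vectors, denoted $\mathbf e_0$ and $\mathbf e_{ij}$ for $i\le k$ and $j\le n$.

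Each context $\mathbf e_0+\mathbf e_{ij}$ has probability $1/(2kn)$ and a price drawn from $[3/8,5/8]$. In each group $i$, choose a *special* index $j_i$ uniformly and independently. Values are Bernoulli with parameter vector
$$\theta_*=\tfrac14\mathbf e_0+\tfrac12\sum_i\mathbf e_{ij_i}.$$
Special contexts thus have mean value $3/4$, and all others have mean value $1/4$.

The context $\mathbf e_0$ has probability $1/2$. Its price is low with probability $\omega$ and high otherwise, where $3\omega/32+1/(4n)=1/16$. These instances are $1$-regular by Lemma 1, and (7) applies.

Fix a group. Couple the run with one in which this group has no special context. The two runs agree until the first win at the special context, and the second run is independent of $j_i$. So with probability at least $1/2$, the special context is not among the first $n/2$ distinct contexts of the group at which the algorithm wins.

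The special context appears at least $n/2\ge16$ times in expectation. By Chebyshev's inequality, it appears at least $n/4$ times with probability at least $3/4$.

Both events hold with probability at least $1/4$. In that case the algorithm either wins at $n/2$ ordinary contexts of the group, or misses the special context at least $n/4$ times. Each such mistake causes a loss of at least $1/8$. Summing over the groups and applying (7), the average regret is at least
$$kn/128-10\sqrt T=\Omega(\sqrt{sT}).\qquad∎$$

## M Proof of Theorem 1 and of the examples

*Upper bounds.* Part (a) is trivial if $q=\infty$. Suppose that $1+\mathrm{fat}(\delta)=\tilde O(\delta^{-q'})$ for some $q'\ge0$. By (1), $H(\delta)=\tilde O(\delta^{-q'})$ on $\mathcal D$. Choose $\epsilon\in\mathcal D$ within a factor of two of $T^{-1/(q'+2+\alpha)}$.

The first two terms of $\Gamma(\epsilon)$ are then $\tilde O(\epsilon^{-q'-1})$. The third is
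$$\tilde O\Big(\max_{\delta\ge\epsilon}\sqrt{T\delta^{\alpha-q'}}\Big)=\tilde O\big(\sqrt T+\epsilon^{-q'-1}\big).$$
Theorem 3 gives (a) on letting $q'$ decrease to $q$. Taking $q'=q$ gives the upper bound in (c).

*Lower bounds.* If $q\le\alpha$, then $\kappa=1/2$ and Theorem 6 applies.

Let $\alpha<q<\infty$ and fix a small $\iota>0$. Along some sequence $\delta\to0$, we have $n:=\mathrm{fat}(\delta)-1=\delta^{-q+o(1)}$. Set
$$\Delta=\delta^{1-\iota},\qquad T=\lfloor n/(4\Delta^2\delta^\alpha)\rfloor=\delta^{-(q+2+\alpha-2\iota)+o(1)}.$$
By (1), $\ln\mathcal N(\Delta/2,n)\le\delta^{-(1-\iota)q+o(1)}$. So the hypotheses of Theorem 5 hold for small $\delta$. The leading term of its bound is $\delta^{-(q+1-2\iota)+o(1)}$, which dominates $\sqrt T$ when $\iota$ is small. Letting $\iota\to0$ proves (b).

If $q=\infty$, fix $k>4$. There are arbitrarily small $\delta$ with $\mathrm{fat}(\delta)>n:=\lceil\delta^{-k}\rceil$. Take $\Delta=1$, for which the covering number is one, and $T=\lfloor n/4\rfloor$. Theorem 5 gives regret $\Omega(T^{1-2/k})$. Now let $k\to\infty$.

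For (c) with $q>\alpha$, take
$$\Delta=T^{-1/(q+2+\alpha)},\qquad n=\lceil\Delta^{-q}\ln^jT\rceil,\qquad\delta=\Delta/\ln^kT.$$
By (1), a large constant $j$ ensures the second and third hypotheses of Theorem 5. A large constant $k$ then ensures $\mathrm{fat}(\delta)>n$. The resulting bound is $\tilde\Omega(T^\kappa)$. This completes the proof of Theorem 1.

*The examples.* All functions below are clipped to $[0,1]$.

**Sparse models** are the maps $x\mapsto x^\top\theta$ on $[-1,1]^d$, where $\|\theta\|_\infty\le1$ and $\theta$ has at most $s$ nonzero entries. Choosing the support and rounding the entries gives $H(\delta)=\tilde O(s)$. Theorem 3 with $M\le1$ and $\epsilon\asymp\sqrt{s/T}$ gives regret $\tilde O(\sqrt{sT})$. This bound is trivial if $s>T$.

**An unknown link** is an arbitrary $1$-Lipschitz function from $[-s,s]$ to $[0,1]$, applied to $x^\top\theta$. Covering the link on a grid gives $H(\delta)=\tilde O(s/\delta)$. With $\alpha=1$ and $\epsilon\asymp(s/T)^{1/4}$, every term of $\Gamma(\epsilon)$ is $\tilde O(\sqrt{sT})$. Theorem 7 gives the lower bound for this class and the previous one.

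**Euclidean models** are the maps $x\mapsto x^\top\theta$, with $x$ and $\theta$ in the unit ball of an infinite-dimensional separable Hilbert space. Averaging the shattering inequalities over random signs gives $n\delta\le\mathbb E\|\sum_i\sigma_ix^i\|\le\sqrt n$, so $\mathrm{fat}(\delta)\le\delta^{-2}$. For the lower bound, restrict to the contexts $(\mathbf e_0+\mathbf e_i)/\sqrt2$ with $i\ge1$, and to the parameters $\mathbf e_0/\sqrt2+\theta'$ with $\theta'\perp\mathbf e_0$ and $\|\theta'\|\le1/4$. This subclass has range in $[1/4,3/4]$ and $\mathrm{fat}(\delta)\ge\lfloor1/(32\delta^2)\rfloor$. Part (c) applies with $q=2$.

**Hölder models** form the unit ball of $\beta$-Hölder functions on $[0,1]^d$, with $\beta$ and $d$ fixed. Its entropy in the supremum norm is $O(\delta^{-d/\beta})$ [25], which also bounds $\mathrm{fat}(\delta)$ up to a constant. Adding disjoint smooth bumps of height $\pm\delta$ and width of order $\delta^{1/\beta}$ to the constant $1/2$ shatters $\Omega(\delta^{-d/\beta})$ points within the range $[1/4,3/4]$. Part (c) applies with $q=d/\beta$. ∎
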